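\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{C^*_{\max}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\first}{\operatorname{first}}
\newcommand{\arc}[2]{\langle #1,#2\rangle}

\title{A Semi-Streaming Approximation Scheme for the Makespan of Topologically Ordered Unit or Preemptive Jobs\\ on a Fixed Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimum makespan of $n$ unit jobs with precedence constraints on $m$ identical machines, when the arcs of the precedence graph arrive as a stream in topological order. Fu, Huo and Zhao approximated this value within $1+\epsilon$ in one pass for graphs of depth $O(\epsilon n/m)$, where it is close to $n/m$. We remove the restriction on the depth. For all fixed $m$ and $\epsilon$, we give a randomized one-pass algorithm that estimates the optimal makespan of every precedence graph within $1+\epsilon$ using $n(\log n)^{O(1)}$ bits. The exponent is polynomial in $m/\epsilon$. The algorithm takes polynomial time per arc and quasi-polynomial time at the end of the stream. It extends to preemptive jobs with arbitrary processing times. It also shows that $n(\log n)^{O(1)}$ comparison queries suffice for unit jobs given in topological order. We complement these results with one-pass lower bounds. For $m\ge2$, $\Omega(n)$ bits are necessary. Moreover, $\Omega(n^2)$ bits are necessary if the arcs come in arbitrary order ($m\ge2$), if the exact value is required ($m\ge3$), or if a nearly optimal schedule must be output ($m=2$).
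\end{abstract}

\section{Introduction}

Large computations are often described by a graph of dependencies between jobs. Before reserving machines for such a computation, one wants to know how long it must take. A graph on $n$ jobs can have $\Omega(n^2)$ arcs even when no arc is implied by the others. It may therefore be possible to keep a short record for each job but impossible to keep the graph.

This is the setting of \emph{semi-streaming} algorithms, which read the arcs in sequence and use $n(\log n)^{O(1)}$ bits of memory \cite{FKMSZ}. Directed problems are difficult in this model when the arcs come in arbitrary order. Recent algorithms for topological sorting, longest paths and distance to monotonicity take $n^{1/2+o(1)}$ passes \cite{GJ,ABC}. If the arcs come in topological order, the length of a longest path can be computed in one pass. We ask whether the optimal length of a schedule on several machines can be approximated in the same way.

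Formally, we are given $m$ identical machines and a directed acyclic graph $G=(V,E)$ on $n$ jobs. We write $u\prec v$ if $G$ has a nonempty path from $u$ to $v$. In the problem $P_m\mid prec,p_j=1\mid C_{\max}$, a schedule assigns each job a slot $\sigma(v)\in\{1,2,\dots\}$, with at most $m$ jobs per slot and with $\sigma(u)<\sigma(v)$ whenever $u\prec v$. The makespan is the last slot used, and $\OPT$ is its minimum. In $P_m\mid prec,pmtn\mid C_{\max}$, job $j$ has a processing time $p_j>0$ and may be interrupted and resumed on any machine. An \emph{$\alpha$-estimate} is a number between $\OPT$ and $\alpha\OPT$. As in \cite{FHZ}, the stream lists the jobs and then the arcs, each once. The arcs are in \emph{topological order} if every arc entering a job comes before every arc leaving it.

The offline problem has a long history. Graham's list scheduling has ratio $2-1/m$ \cite{Graham}. For unit jobs, Coffman and Graham \cite{CG} gave an exact algorithm for two machines, and Dolev and Warmuth \cite{DW} gave one for fixed $m$ and bounded depth. Levey and Rothvoss \cite{LR} obtained a $(1+\epsilon)$-approximation for fixed $m$ and arbitrary graphs, which was made faster and simpler in \cite{Garg,Li,DasW}. In 2026, exact polynomial-time algorithms were announced for three machines \cite{OpenAI} and for every fixed $m$ \cite{Jansen}. All these algorithms have access to the whole graph.

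Fu, Huo and Zhao \cite{FHZ} studied the problem in sublinear space and time. Let $h$ be the depth of $G$, the number of jobs on a longest path. For nonpreemptive jobs whose processing times differ by at most a factor $c$, they compute a $(1+\epsilon)$-estimate from the stream above in $O(n)$ words, provided that $m\le 2n\epsilon/(3hc)$. Under this condition the jobs can be run level by level, and the optimum is close to the average load. Their later work \cite{FHZ2} treats independent jobs of arbitrary lengths by weighted sampling. In \cite{FHZ} they ask for sublinear algorithms for other kinds of precedence constraints. When $h$ is comparable to $n/m$, the optimum depends on which jobs can run beside the long chains, and counting jobs no longer determines it. To our knowledge, the best one-pass guarantee in this range was the ratio $2-1/m$ of Graham's bound $n/m+(1-1/m)h$.

\subsection{New Contributions}

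For unit or preemptive jobs on a fixed number of machines, we answer the question of \cite{FHZ} for all precedence graphs.

\begin{enumerate}
\item For fixed $m$ and $\epsilon$, one pass over arcs in topological order and $n(\log n)^{O(1)}$ bits suffice to compute a $(1+\epsilon)$-estimate for $P_m\mid prec,p_j=1\mid C_{\max}$ with high probability (Theorem~\ref{thm:main}). The computation after the pass takes quasi-polynomial time within the same space.
\item The same holds for $P_m\mid prec,pmtn\mid C_{\max}$ with arbitrary processing times, apart from the cost of storing and rounding these numbers (Theorem~\ref{thm:pmtn}).
\item If unit jobs are given in topological order, $n(\log n)^{O(1)}$ queries of the form ``is $u\prec v$?'' suffice for fixed $m$ and $\epsilon$ (Theorem~\ref{thm:query}).
\item For $m\ge2$ the space bound is optimal up to the polylogarithmic factor. In general one cannot drop the topological order, ask for the exact value, or ask for the schedule itself (Theorem~\ref{thm:lower}).
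\end{enumerate}

The main tool is a sparse subgraph $H$ of the transitive closure, built during the pass. Consider any execution in which no ready job waits more than a constant number of steps. Outside a small set of times, $H$ records the relations within each time interval of almost every job of any long chain, and of a random sample of all jobs (Lemma~\ref{lem:cover}). A single graph $H$ has this property for all such executions at once. The second tool turns release times and deadlines into a schedule, under conditions whose constants do not depend on $n$ (Lemma~\ref{lem:windows}).

Several ingredients come from earlier work. Our rule for keeping long chains is the frequent-items rule of Misra and Gries \cite{MG}, with antichains in place of distinct items. Passing random samples along arcs to estimate ancestor sets goes back to Cohen \cite{Cohen}, and such estimates were used for scheduling in \cite{LPSVW}. Running earliest-deadline-first on jobs without long chains is a key step in \cite{LR}. Our analysis of that rule starts from a longest interval with few idle slots, as in \cite{BMSW}. Describing a set of jobs by a few extreme elements is familiar from \cite{DW}, and we use the long-path decomposition of a tree \cite{BF}.

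Section~\ref{sec:complexity} proves the lower bounds. Section~\ref{sec:stream} presents the streaming algorithm and Section~\ref{sec:query} the query algorithm. Section~\ref{sec:conclusions} concludes.

\section{Complexity}\label{sec:complexity}

We use the index problem. Alice has $M$ bits and sends one message to Bob, who must output a bit at a position known only to him. Success probability $2/3$ requires a message of $\Omega(M)$ bits \cite{KNR}. If Alice generates the beginning of a stream and Bob the rest, the memory of a one-pass algorithm is such a message.

\begin{theorem}\label{thm:lower}
Fix $m\ge2$ and $0<\epsilon<1$. Consider one-pass algorithms for $P_m\mid prec,p_j=1\mid C_{\max}$ that answer at the end of the stream and succeed with probability $2/3$.
\begin{enumerate}
\item[(a)] With arcs in arbitrary order, an $(m-\epsilon)$-estimate requires $\Omega(n^2)$ bits.
\item[(b)] With arcs in topological order, a $(2-\epsilon)$-estimate requires $\Omega(n)$ bits.
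\item[(c)] With arcs in topological order and $m\ge3$, computing $\OPT$ requires $\Omega(n^2)$ bits.
\item[(d)] With arcs in topological order and $m=2$, producing a schedule of makespan at most $1.01\,\OPT$ requires $\Omega(n^2)$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Each construction has $n=\Theta(\nu)$ jobs.

(a) Alice encodes $\nu^2$ bits as the arcs from $A$ to $B$, where $|A|=|B|=\nu$, and streams $m-1$ disjoint copies $(A_i,B_i)$. To test the arc $\arc uv$, Bob adds chains $Y_1,\dots,Y_m$ of $L=\lceil2m^2\nu/\epsilon\rceil$ jobs each. He adds arcs from the end of $Y_i$ to the copy $u_i$, and from $v_i$ to the start of $Y_{i+1}$. If $\arc uv$ is present, then $\OPT\ge mL$. Otherwise run the sets $A_i\setminus\{u_i\}$, then the jobs $v_i$, then all chains in parallel, and then the rest. This gives $\OPT\le L+2m\nu<mL/(m-\epsilon)$.

(b) Take chains $Y_1,Y_2$ of $L=\lceil2\nu/\epsilon\rceil$ jobs each, and jobs $v_1,\dots,v_\nu$. Alice streams $Y_1$ and an arc from its end to each $v_i$ whose bit is one. Bob streams an arc from his $v_i$ to the start of $Y_2$, and then $Y_2$. If his bit is one, then $\OPT\ge2L$. Otherwise $\OPT\le L+\nu<2L/(2-\epsilon)$.

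(c) Alice streams arcs from $A$ to $B$, where $|A|=(m-1)\nu+1$ and $|B|=\nu$. To test $\arc uv$, Bob adds a chain $y_1,\dots,y_{2\nu+1}$, arcs from $A\setminus\{u\}$ to $y_{\nu+1}$, and arcs from $u$ and $v$ to $y_{\nu+2}$. A schedule of makespan $2\nu+1$ runs $y_t$ in slot $t$. Then $A\setminus\{u\}$ fills the first $\nu$ slots, so $u$ and $v$ share slot $\nu+1$. Such a schedule exists exactly when $\arc uv$ is absent.

(d) Let $|A|=4\nu$ and $|B|=\nu/100$. A random choice gives $2^{\Omega(\nu)}$ subsets of $A$ of size $2\nu$ whose pairwise unions have size at least $2.5\nu$. Alice encodes $\Omega(\nu^2)$ bits by choosing one of them as the predecessor set $A_v$ of each $v\in B$. Bob appends a chain of $2\nu$ jobs to some $v$. Running $A_v$ and $v$ first shows that $\OPT\le3.01\nu$. A schedule within factor $1.01$ therefore runs $v$ before slot $1.1\nu$. The fewer than $2.2\nu$ jobs run before $v$ contain $A_v$ and no other set of the family, so Bob recovers $A_v$.
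\end{proof}

Since $n$ is always an $m$-estimate, part (a) rules out every nontrivial constant ratio in $o(n^2)$ space for arcs in arbitrary order.

\section{Streaming Algorithm using Sublinear Space}\label{sec:stream}

The algorithm has two stages.
\begin{itemize}
\item[] \textbf{Stage 1:} Read the stream and build a sparse graph $H$ of valid precedence relations.
\item[] \textbf{Stage 2:} Find short time windows for the jobs that respect $H$ and do not crowd randomly sampled jobs together. Compute the estimate from the last time used.
\end{itemize}

Jobs have unit length until Section~\ref{sec:schemes}. An \emph{interval} $I$ is a set of consecutive integers, and its length is $|I|$. For an acyclic graph $F$, the terms $F$-chain, $F$-antichain, $F$-minimal and $F$-maximal refer to reachability in $F$. Without a prefix they refer to $\prec$.

Let $n\ge2$ and $0<\epsilon\le1$. We use the constants
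\[
q=\lceil5/\epsilon\rceil,\quad \delta=(96q)^{-2},\quad \gamma=\delta/2,\quad \Lambda=64mq/\gamma,\quad K=12\Lambda^2,\quad \kappa=2K\Lambda,
\]
and the following quantities, where $C_0$ is a sufficiently large absolute constant:
\[
N=\Lambda n,\quad g=\lceil\log_2n\rceil+1,\quad \Gamma=20\kappa^3g,\quad \Psi=\Gamma^{K+2},\quad k=\Gamma^{K+3},\quad s=\lceil C_0\kappa K\ln N\rceil .
\]
The $g$ numbers $\Lambda,2\Lambda,\dots,2^{g-1}\Lambda$ are called \emph{scales}. Put $\pi_L=\min\{1,s/L\}$. Each job $v$ independently draws $\rho(v)\in[1,N]$ with $\Pr[\rho(v)\ge L]=\pi_L$ for $L\in[1,N]$. The sample $U_L=\{v:\rho(v)\ge L\}$ will measure the load in intervals of length $L$.

\subsection{The Sketch of the Input}

The algorithm maintains a tree of \emph{cells}, whose root has level $0$. A cell $X$ stores a set $Q_X$ of jobs and has \emph{records} for some jobs. The record of $v$ consists of a set $S_X(v)$ of jobs and a list of arcs entering $v$. The arcs in the records of $X$ form a graph $H_X$. A job is \emph{closed} after all its entering arcs have been read, and its records do not change afterwards. The closed jobs with a record in $X$ are its \emph{members}. We write $|X|$ for the final number of members and $Q_X^*$ for the final value of $Q_X$.

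The set $Q_X$ never retains an $H_X$-antichain of more than $k$ jobs, so $k$ arcs describe which of its jobs reach a given job. Chains that are long compared with $|X|$ mostly survive in $Q_X$. Shorter chains are caught by the children of $X$. The child $X[z,\ell]$ receives jobs that follow $z$ closely at scale $\ell$.

\medskip
\noindent\textbf{Algorithm BuildSketch}
\begin{enumerate}
\item Create the root cell, with an empty record for every job.
\item For each arc $\arc uv$ of the stream:
\begin{enumerate}
\item If $u$ is not closed, call Close$(u)$.
\item For each cell $X$ of which $u$ is a member, give $v$ an empty record in $X$ if it has none, add $\arc uv$ to $H_X$, and add the jobs of $S_X(u)$ to $S_X(v)$.
\item Call Compress$(v,\text{root})$.
\end{enumerate}
\item Call Close$(v)$ for each job $v$ that is not closed.
\end{enumerate}

\noindent\textbf{Compress$(v,X)$}
\begin{enumerate}
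\item Let $D$ be the set of jobs of $Q_X$ that have a path to $v$ in $H_X$.
\item Replace the arcs entering $v$ in $H_X$ by arcs from the $H_X$-maximal jobs of $D$.
\item A child $X[z,\ell]$ \emph{passes} if $z\in D$ and every $H_X$-chain in $D$ starting at $z$ has at most $8\kappa\ell$ jobs. For each child that passes, give $v$ an empty record there if it has none, and call Compress$(v,X[z,\ell])$. For each other child, erase the records of $v$ in it and in all its descendants.
\end{enumerate}

\noindent\textbf{Close$(v)$.} For each cell $X$ in which $v$ has a record:
\begin{enumerate}
\item Let $v$ be the $i$-th member of $X$. If $i\le\Psi\rho(v)$, add $v$ to $S_X(v)$. We then say that $X$ \emph{tracks} $v$.
\item Add $v$ to $Q_X$. If $Q_X$ now contains an $H_X$-antichain of $k+1$ jobs, choose one deterministically and remove it from $Q_X$.
\item If $X$ has level less than $K$, then for each scale $\ell$, independently with probability $\pi_\ell$, create an empty child $X[v,\ell]$.
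\end{enumerate}

Any antichain of $k+1$ jobs in step 2 of Close contains $v$. Hence one removal restores the bound $k$ on the size of antichains.

\begin{definition}
The \textbf{sketch of the input} consists of the numbers $\rho(v)$ and a graph $H$ on $V$. The arcs of $H$ are those of all the final graphs $H_X$, together with $\arc uv$ for every cell $X$ and every $u\in S_X(v)\setminus\{v\}$.
\end{definition}

By construction, every arc $\arc uv$ of $H$ satisfies $u\prec v$.

We collect all uses of randomness in one lemma. Fix an optimal schedule $\sigma$ in advance. Call a set of jobs \emph{simple} if it equals $F\cap F'$, where $F$ is $V$ or $\{v: x\preceq v\text{ for some }x\in A\}$, $F'$ is $V$ or $\{v:v\preceq y\text{ for some }y\in B\}$, and $|A|,|B|\le K$.

\begin{lemma}\label{lem:events}
With probability at least $1-1/n$, all of the following hold.
\begin{enumerate}
\item[(E1)] Let $X$ have level less than $K$, let $\ell$ be a scale, and let $x,y\in V$. If at least $\ell/\kappa$ jobs $z\in Q^*_X$ satisfy $x\preceq z\preceq y$, then $X[z,\ell]$ exists for one of them.
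\item[(E2)] In each call of Compress, at most $16\kappa ks$ children of each scale pass.
\item[(E3)] Each cell tracks at most $2\Psi s(1+\ln n)$ jobs.
\item[(E4)] For each $L\le N$, the schedule $\sigma$ runs at most $(m+\gamma)L\pi_L$ jobs of $U_L$ in any interval of length at most $(1+\frac{\gamma}{2m})L$.
\item[(E5)] For each $L\le N$, every simple set of more than $(m+\delta)L$ jobs contains more than $(m+\gamma)L\pi_L$ jobs of $U_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
A possible cell is named by a sequence of at most $K$ pairs $(z,\ell)$. Thus the lemma comprises $N^{O(K)}$ individual events, and it suffices to show that each fails with probability at most $e^{-s/\kappa}$.

The members of $X$ and the entire histories of $Q_X$ and $H_X$ are determined by the stream and the coins tossed in proper ancestors of $X$. Condition on these. The coins that create the children of $X$, and the numbers $\rho(v)$, remain independent. An event in (E1) fails with probability at most $(1-\pi_\ell)^{\ell/\kappa}\le e^{-s/\kappa}$.

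For (E2), group the jobs of $D$ by the length of the longest $H_X$-chain in $D$ that they start. Each group is an $H_X$-antichain, so at most $8\kappa\ell k$ jobs satisfy the condition for scale $\ell$. The expected number of passing children is at most $8\kappa ks$. For (E3), the $i$-th member is tracked with probability at most $\Psi s/i$. In both cases the Chernoff bound gives failure probability at most $e^{-s/3}$.

Statements (E4) and (E5) are immediate when $\pi_L=1$. Otherwise $L\pi_L=s$, and the sets involved do not depend on any random choice. The expected count is at most $(m+\gamma/2)s$ in (E4) and at least $(m+2\gamma)s$ in (E5). The Chernoff bounds give failure probability at most $e^{-\gamma^2s/(27m)}\le e^{-s/\kappa}$.
\end{proof}

From now on we assume (E1)--(E5), and all arguments are deterministic.

\begin{lemma}\label{lem:space}
BuildSketch uses $n(\Lambda\log n)^{O(\Lambda^4)}$ bits. Its time per arc and per job is polynomial in this bound.
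\end{lemma}

\begin{proof}
By (E2), after compression a job has records in at most $2(16\kappa ksg)^K$ cells. Step 2(b) at most doubles this bound temporarily. By (E3), a record has $O(k+\Psi s\log n)$ entries. Each record creates at most $g$ cells. Substituting the parameters gives the space bound. The steps need only reachability, longest paths in acyclic graphs and maximum antichains, and the last are found by bipartite matching.
\end{proof}

\subsection{The Relations Preserved by the Sketch}

\begin{definition}
A \textbf{grading} is a map $r:V\to\{1,2,\dots\}$ that is strictly increasing along $\prec$, such that every job $v$ with $r(v)>\Lambda$ has a job $u\prec v$ with $r(v)-r(u)\le\Lambda$. Given $r$ and an interval $I$, a job $x$ is \textbf{hidden in $I$} if $r(x)\in I$ and there is a job $y\succ x$ with $r(y)\in I$ such that $H$ has no path from $x$ to $y$.
\end{definition}

A grading is an execution on unboundedly many machines in which every ready job is run within $\Lambda$ steps. Its values lie in $[1,N]$.

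A set $R$ of jobs is \emph{convex} if $x\preceq y\preceq z$ and $x,z\in R$ imply $y\in R$. A cell $X$ \emph{serves} a convex set $R$ if two conditions hold. First, every job of $R$ becomes a member of $X$. Second, for each input arc $\arc uv$ with both ends in $R$, the record of $v$ in $X$ is not erased during or after the processing of that arc. The root serves $V$, and a cell that serves $R$ serves every convex subset of $R$.

\begin{lemma}\label{lem:serve}
Let $X$ serve $R$, and let $r$ be a grading.
\begin{enumerate}
\item[(a)] Let $x,y\in R$, and let $\arc uy$ be an input arc with $x\preceq u$. Once this arc has been added, $H_X$ has a path from $x$ to $y$ for as long as $x\in Q_X$. If $X$ tracks $x$, then $x\in S_X(y)$ from then on.
\item[(b)] Every chain in $R$ has at most $|X|/k$ jobs outside $Q^*_X$.
\item[(c)] If $z\in R\cap Q^*_X$ and $X[z,\ell]$ exists, then it serves $R'=\{y\in R: z\prec y,\ r(y)\le r(z)+8\kappa\ell\}$.
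\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $y$ in topological order. By convexity $u\in R$, so $u$ is a member of $X$. If $x$ is still in $Q_X$, then $x=u$ or, by induction, $H_X$ has a path from $x$ to $u$. Step 2(b) extends it to $y$. The record of $y$ is not erased afterwards, and Compress preserves reachability from $Q_X$. The same induction applies to $S_X$.

(b) By (a), two jobs of the chain that lie in $Q_X$ at the same time are comparable in $H_X$. So each removed antichain contains at most one job of the chain. There are at most $|X|/(k+1)$ removals.

(c) The set $R'$ is convex. Let $y\in R'$ and consider any input arc $\arc uy$ with $z\preceq u$. There is at least one such arc, and all arcs from $R'$ to $y$ are of this kind. From this arc on, the record of $y$ in $X$ is not erased, so each arc entering $y$ leads to a call Compress$(y,X)$. In that call $z\in D$ by (a). A chain in $D$ starting at $z$ has distinct $r$-values in $[r(z),r(y))$, and so has at most $8\kappa\ell$ jobs. Hence the child passes every time.
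\end{proof}

The next lemma is the central property of the sketch. The grading may depend on $H$ and on all the random choices.

\begin{lemma}\label{lem:cover}
For every grading $r$ there is a set $Z$ of at most $n/\Lambda$ positive integers such that every interval $I\subseteq[1,N]$ with $I\not\subseteq Z$ has two properties:
\begin{enumerate}
\item[(i)] no job of $U_{|I|}$ is hidden in $I$;
\item[(ii)] every chain has at most $\gamma|I|$ jobs hidden in $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We say that a job $x$ lies in an interval if $r(x)$ does. The aim is to cover the jobs in a typical interval by a few sets that are served by small cells.

\medskip\noindent\emph{Step 1: paths and their spans.}
Give each job $v$ with $r(v)>\Lambda$ a parent $u\prec v$ with $r(v)-r(u)\le\Lambda$. This defines a forest. The \emph{route} of a job is the forest path from its root to that job. Join each nonleaf to a child whose subtree contains the largest $r$-value. This partitions the forest into \emph{paths}.

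For a path $P$, let $\first(P)$ be its first job. Let $\spn(P)=(t,t']$, where $t'$ is the $r$-value of its last job, and $t$ is the $r$-value of the parent of $\first(P)$, or $0$ if there is no parent. Then $|P|\le|\spn(P)|\le\Lambda|P|$. If the parent of $\first(P)$ lies on $P'$, we call $P'$ the parent path of $P$. By the choice of the paths, $\spn(P)\subseteq\spn(P')$. The \emph{rank} of $P$ is one more than its number of proper ancestor paths.

Call an interval $J$ of positive integers \emph{crowded} if $\sum_P|J\cap\spn(P)|>K|J|$. Let $Z_0$ be the union of the crowded intervals. A minimal subfamily with this union covers each point at most twice, so
\[
|Z_0|\le 2\Lambda n/K=n/(6\Lambda).
\]
A time outside $Z_0$ belongs to at most $K$ spans. Call $P$ \emph{calm} if $\spn(P)\not\subseteq Z_0$. Since spans are nested, the ancestors of a calm path are calm, and its rank is at most $K$.

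The \emph{blocks} of scale $\ell$ are the intervals $((i-1)\ell,i\ell]$ with $i\ge1$. For a block $W$, let $W^+$ be the union of $W$ and the next three blocks. The scale of an interval $I\subseteq[1,N]$ is the least scale $\ell\ge|I|$; note that $|I|\ge\ell/\Lambda$. Call $I$ \emph{early} if $\min I\le2\ell$, in which case $I\subseteq[1,4\ell]$. Otherwise its \emph{base} is the block $W$ of scale $\ell$ two places before the block containing $\min I$. Then $I$ lies in the last two blocks of $W^+$.

An interval of length $4\ell$ that contains the span of a calm path is not crowded. It therefore contains at most $4K\ell/(\ell/\Lambda)=2\kappa$ spans of scale $\ell$. This gives:
\begin{itemize}
\item[(A)] At most $2\kappa$ calm paths have a span with a given base. At most $2\kappa$ calm paths have an early span of a given scale.
\end{itemize}

\noindent\emph{Step 2: assigning cells to calm paths.}
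Define the convex set
\[
R(P)=\{y\succeq\first(P):\ r(y)\le\max\spn(P)+4\kappa|\spn(P)|\}.
\]
It contains $P$, and it is contained in $R(P')$ for every ancestor $P'$ of $P$. In order of rank, we try to assign to each calm path $P$ a cell $X(P)$ that serves $R(P)$ and has level less than the rank of $P$. A job of a calm path $P$ is \emph{kept} if $X(P)$ is assigned and the job belongs to $Q^*_{X(P)}$. Otherwise it is \emph{lost}.

For a calm path $P$ and a block $W$ of scale $\ell$, the pair $(P,W)$ is \emph{faulty} if $P$ has at least $\ell/\kappa$ lost jobs in $W$. It is a \emph{station} if $P$ has at least $\ell/\kappa$ kept jobs in $W$. For a station, take the earliest $\lceil\ell/\kappa\rceil$ of these kept jobs, and apply (E1) to the first and the last of them. We obtain a job $z\in Q^*_{X(P)}$ between the two for which the child $X(P,W):=X(P)[z,\ell]$ exists. Call $z$ the \emph{landmark} of the station. It lies in $W$ and belongs to $R(P)$. By Lemma~\ref{lem:serve}(c), the cell $X(P,W)$ serves
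\[
R(P,W)=\{y\in R(P):\ z\prec y,\ r(y)\le\min W+8\kappa\ell\}.
\]
We will use the following fact twice.
\begin{itemize}
\item[(B)] Let $r(x)>\max W$, and suppose that the jobs of the route of $x$ in $W$ lie on at most $K$ paths, all calm. Then for one of these paths $P$, either $(P,W)$ is faulty, or it is a station whose landmark precedes $x$.
\end{itemize}
Indeed, the route has at least $\ell/\Lambda$ jobs in $W$, so some $P$ contains at least $2\ell/\kappa$ of them. They form an initial part of the jobs of $P$ in $W$. If $(P,W)$ is not faulty, they include the earliest $\lceil\ell/\kappa\rceil$ kept jobs.

Now let $P$ be calm, and suppose that all smaller ranks have been treated. If $\spn(P)$ is early, let $X(P)$ be the root. Otherwise let $W$ be its base and $\ell$ its scale. Apply (B) to $x=\first(P)$ to obtain a proper ancestor $P'$. If $(P',W)$ is faulty, $P$ receives no cell. Otherwise put $X(P)=X(P',W)$. This cell has level at most the rank of $P'$. It serves $R(P)$, because the jobs of $R(P)$ belong to $R(P')$, follow the landmark, and have $r$-values at most $\min W+4\ell+4\kappa\ell$.

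\medskip\noindent\emph{Step 3: few jobs are lost.}
We claim that for each path $P$ with a cell, and each scale $\ell$,
\begin{equation}\label{eq:overlap}
\sum_{W}|X(P,W)|\le9\kappa^2|X(P)|,
\end{equation}
where the sum is over the stations $(P,W)$ of scale $\ell$. Suppose that $v$ is a member of the cells of $f$ such stations, with blocks $W_1<\dots<W_f$ and landmarks $z_1,\dots,z_f$. Then $v$ is a member of $X(P)$, and all these children pass in the last call Compress$(v,X(P))$. In particular $z_1,z_f\in D$. The kept jobs of $P$ in $W_2,\dots,W_{f-1}$ form a chain between $z_1$ and $z_f$. By Lemma~\ref{lem:serve}(a), they belong to $D$ and form an $H_{X(P)}$-chain after $z_1$. Since the child of $z_1$ passes, $(f-2)\ell/\kappa\le8\kappa\ell$. So $f\le9\kappa^2$, which proves \eqref{eq:overlap}.

Consider the calm paths of rank at most $j$. Let $\alpha_j$ be the sum of $|X(P)|$ over those that have a cell, and let $\beta_j$ be the number of lost jobs on all of them. We have $\alpha_0=\beta_0=0$. By (A) and \eqref{eq:overlap},
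\[
\alpha_j\le2\kappa gn+18\kappa^3g\,\alpha_{j-1},\qquad\text{so}\qquad\alpha_j\le\Gamma^jn.
\]
By Lemma~\ref{lem:serve}(b), the paths with a cell lose at most $\alpha_j/k$ jobs. At scale $\ell$ there are at most $\kappa\beta_{j-1}/\ell$ faulty pairs whose path has rank less than $j$. By (A), each deprives at most $2\kappa$ paths of a cell, and each of those paths has at most $\ell$ jobs. Hence
\[
\beta_j\le\Gamma^jn/k+2\kappa^2g\,\beta_{j-1},\qquad\text{so}\qquad\beta_j\le2\Gamma^jn/k.
\]

\noindent\emph{Step 4: the set $Z$.}
Call a block $W$ of scale $\ell$ \emph{spoiled} if some pair $(P,W)$ is faulty, or is a station with $|X(P,W)|>\Psi\ell/\Lambda$. By Step 3, the total length of the spoiled blocks of all scales is at most
\[
g\kappa\beta_K+9\kappa^2g\Lambda\alpha_K/\Psi\le2n/\Gamma.
\]
Let $Z$ be the union of the following intervals:
\begin{itemize}
\item every maximal interval of $Z_0$, extended to the right to three times its length;
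\item $W^+$ for every spoiled block $W$;
\item the positive integers up to $4\Lambda n/\Psi$.
\end{itemize}
Then $|Z|\le n/(2\Lambda)+8n/\Gamma+n/\Gamma\le n/\Lambda$.

Let $I\not\subseteq Z$ have scale $\ell$. We claim that there are at most $K$ sets, each served by a cell with at most $\Psi|I|$ members, such that for every job $x$ in $I$ one of them contains $\{y\succeq x:r(y)\in I\}$.

If $I$ is early, then $4\ell>4\Lambda n/\Psi$. Thus $n<\Psi\ell/\Lambda\le\Psi|I|$, and we take the set $V$ and the root.

Otherwise the base $W$ of $I$ is not spoiled. The block after $W$ is not contained in $Z_0$, since the extension would then cover $I$. Choose a time $t\notin Z_0$ in that block. For a job $x$ in $I$, the first job of its route with $r$-value at least $t$ lies on a path whose span contains $t$. The spans of all ancestors of that path also contain $t$. Hence the jobs of the route in $W$ lie on paths whose spans contain $t$. There are at most $K$ such paths in all, and they are calm. By (B), one of them gives a station $(P,W)$ whose landmark precedes $x$. Since $|\spn(P)|\ge\ell/\kappa$, every $y\succeq x$ in $I$ satisfies
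\[
r(y)<\min W+4\ell\le\max\spn(P)+4\kappa|\spn(P)|.
\]
So $y\in R(P,W)$. Also $|X(P,W)|\le\Psi\ell/\Lambda\le\Psi|I|$. This proves the claim.

Finally, let $x$ be a job in $I$ and let $X$ be the cell that the claim provides for it. If $x\in U_{|I|}$, then $|X|\le\Psi\rho(x)$, so $X$ tracks $x$. By Lemma~\ref{lem:serve}(a), $x$ is not hidden, which proves (i). The same lemma shows that a hidden job $x$ lies outside $Q^*_X$. By Lemma~\ref{lem:serve}(b), a chain has at most $K\Psi|I|/k=K|I|/\Gamma\le\gamma|I|$ such jobs, which proves (ii).
\end{proof}

\subsection{Scheduling Jobs with Time Windows}

The next lemma does not involve the sketch. It produces a schedule from time windows that are nearly free of overload and leave enough room for chains.

\begin{lemma}\label{lem:windows}
Suppose that every job $j$ has a nonempty window $[r_j,d_j]\subseteq[1,T]$, where $r_j$ and $d_j$ are nondecreasing along $\prec$. Suppose also that for every interval $I$:
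\begin{enumerate}
\item[(W1)] at most $(m+\delta)|I|$ jobs have their windows in $I$;
\item[(W2)] a chain whose windows lie in $I$ and have a common point has at most $1+\delta|I|$ jobs.
\end{enumerate}
Then $\OPT\le(1+1/q)T$.
\end{lemma}

\begin{proof}
Replace every $q$-th slot by two slots, and let each window contain all copies of its slots. Condition (W2) still holds. Suppose that a new interval of length $L$ fully contains $L'$ old slots. If $L'<q$, it contains at most $\lfloor(m+\delta)L'\rfloor=mL'$ windows. If $L'\ge q$, then $L\ge(1+\frac1{2q})L'$, and it contains at most $(1+\delta)(1-\frac1{3q})mL$ windows. In both cases the number of windows it contains is at most
\begin{equation}\label{eq:load}
mL,\qquad\text{and at most}\quad\left(1-\tfrac1{4q}\right)mL\quad\text{if }L\ge2q.
\end{equation}

Order the jobs by deadline, breaking ties consistently with $\prec$. A job is \emph{ready} in a slot if its window has begun, it has not been run, and all its predecessors have finished. In each slot run the first $m$ ready jobs, or all of them if there are fewer. We show that all deadlines are met, which proves the lemma.

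Suppose not. Let $j^*$ be the first job in the order that misses its deadline $d^*$. Delete all jobs after $j^*$ in the order; this does not change when the others run. Call an integer $t\le d^*$ \emph{idle} if fewer than $m$ jobs run in slot $t$. All $t\le0$ are idle. List the idle slots as $t_1>t_2>\cdots$. For $i\ge0$, the interval $I_i=(t_{i+1},d^*]$ contains exactly $i$ idle slots. Let $L_i=|I_i|$.

Put $\theta=1/(16q)$, so that $\delta=\theta^2/36$. Let $f$ be the largest $i\ge0$ with $i\le\theta L_i$. It exists because $L_i\le d^*+i$. By its maximality, and since $L_i$ is increasing,
\begin{equation}\label{eq:length}
L_i\le\max\{i,f+1\}/\theta\qquad\text{for all }i\ge0.
\end{equation}
A job $j$ \emph{waits} at an idle slot $t$ if $r_j\le t$ and $j$ runs after $t$. Let $w(j)$ be the number of idle slots at which it waits. Let $\iota(j)$ be the number of idle slots in $[r_j,d^*]$, and put $\mu(j)=\max\{\iota(j),f+1\}$. We prove by induction along $\prec$ that
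\begin{equation}\label{eq:wait}
w(j)\le(2\delta/\theta)\,\mu(j)\le\mu(j)/2 .
\end{equation}
Let $j$ wait at $u_1<\dots<u_w$, where $w=w(j)\ge1$. When a job waits at an idle slot, it has an unfinished predecessor. A minimal unfinished predecessor is ready, and so runs in that slot. Applying this at $u_w,u_{w-1},\dots,u_1$ gives a chain $x_1\prec\dots\prec x_w\prec j$ in which $x_i$ runs at $u_i$. All its jobs are released by $r_j\le u_1$, and $x_1\ne j^*$ meets its deadline. Thus all its windows contain $u_1$. They also lie in $I_{\iota(x_1)}$. By (W2) and \eqref{eq:length}, $w\le(\delta/\theta)\mu(x_1)$. Since $u_1$ is the first idle slot at or after $r_j$, we have $\iota(x_1)=w(x_1)+\iota(j)$. By induction $\mu(x_1)\le\mu(x_1)/2+\mu(j)$. So $\mu(x_1)\le2\mu(j)$, and \eqref{eq:wait} follows.

If $j$ waits at $t_{i+1}$ for some $i\le2f$, then $\iota(j)\le w(j)+2f$. By \eqref{eq:wait} we get $\mu(j)\le2(2f+1)$, and hence
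\begin{equation}\label{eq:carry}
w(j)\le4\delta(2f+1)/\theta.
\end{equation}

If $f=0$, the right side is less than one, so no job waits at $t_1$. Then $j^*$ and the $mL_0$ jobs run in $I_0$ all have their windows in $I_0$. This contradicts \eqref{eq:load}.

If $f\ge1$, consider the $f$ indices $i=f+1,\dots,2f$. A job that waits at one of the slots $t_{i+1}$ either is $j^*$ or runs in $I_{2f}$. By \eqref{eq:length} there are at most $3mf/\theta$ such jobs. By \eqref{eq:carry}, each waits at no more than $12\delta f/\theta$ slots. So for one of these indices $i$, at most $36\delta mf/\theta^2=mf$ jobs wait at $t_{i+1}$. Every other job run in $I_i$ has its window in $I_i$. Since $f\le\theta L_f\le\theta L_i$, the number of these jobs is at least
\[
m(L_i-2f)-mf\ge(1-3\theta)mL_i>\left(1-\tfrac1{4q}\right)mL_i.
\]
As $L_i\ge1/\theta\ge2q$, this again contradicts \eqref{eq:load}.
\end{proof}

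\subsection{The Sketch of the Schedule}

By Theorem~\ref{thm:lower}(d), the algorithm cannot in general recover a nearly optimal schedule. It computes instead a certificate that one exists. The certificate refers only to the sketch of the input.

\begin{definition}
A \textbf{plan of length $T$} assigns each job $j$ a nonempty window $[a(j),b(j)]\subseteq[1,T]$, where $a$ and $b$ are strictly increasing along the arcs of $H$. For every interval $I\subseteq[1,N]$ it must satisfy:
\begin{enumerate}
\item[(P1)] at most $(m+\gamma)|I|\pi_{|I|}$ jobs of $U_{|I|}$ have their windows in $I$;
\item[(P2)] an $H$-chain whose windows lie in $I$ and have a common point has at most $1+\gamma|I|$ jobs.
\end{enumerate}
\end{definition}

A plan may violate relations that $H$ has forgotten, and it may crowd the unsampled jobs together. We show that it gains little by doing so.

\begin{lemma}\label{lem:sound}
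If there is a plan of length $T\le2n$, then $\OPT\le(1+\frac1q)(T+\frac n{mq})$.
\end{lemma}

\begin{proof}
We construct windows to which Lemma~\ref{lem:windows} applies. The construction uses $G$ and belongs only to the analysis.

\medskip\noindent\emph{Release times.}
We assign labels $r(j)=t$ in steps $t=1,2,\dots$, using a clock $\tau$ that starts at $1$. A job is \emph{available} if it is unlabeled and all its predecessors in $G$ were labeled in earlier steps. If all unlabeled jobs with $a(j)=\tau$ are available at step $t$, we label them, put $\varphi(\tau)=t$, and advance the clock by one. Otherwise step $t$ is a \emph{pause}. In addition, at every pause and every multiple of $\Lambda$, we label all available jobs. We stop when the clock passes $T$.

Every pause labels a job, so there are at most $3n$ steps. When the clock shows $\tau$, all jobs with $a(j)<\tau$ have been labeled. The rule for multiples of $\Lambda$ makes $r$ a grading. Let $Z$ be the set given for it by Lemma~\ref{lem:cover}.

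We claim that every pause belongs to $Z$. Let $t_0,\dots,t_1-1$ be the pauses at clock value $\tau$, where $t_1=\varphi(\tau)>t_0$, and let $I=[t_0,t_1]$. Some job $y$ has $a(y)=\tau$ and $r(y)=t_1$. A job labeled in the step after a pause was not available at the pause, so it has a predecessor labeled at the pause. This gives a chain of $|I|-1$ predecessors of $y$ with labels $t_0,\dots,t_1-1$. Each has $a$-value at least $\tau=a(y)$, so none has a path to $y$ in $H$. All of them are hidden in $I$. Since $|I|-1>\gamma|I|$, Lemma~\ref{lem:cover} gives $I\subseteq Z$.

Consequently $T':=\varphi(T)\le T+n/\Lambda$. Replace $a$ and $b$ by $\varphi\circ a$ and $\varphi\circ b$. The result is a plan of length $T'$, since $\varphi$ is increasing and the preimage of an interval $I\subseteq[1,N]$ lies in a subinterval of $[1,N]$ of length $|I|$. Now $r(j)\le a(j)$, with equality unless $r(j)$ is in $Z$ or is a multiple of $\Lambda$.

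\medskip\noindent\emph{Deadlines.}
We assign a second label $e$ in steps $t=T',T'-1,\dots,1$. At step $t$ we put $e(j)=t$ for each unlabeled job with $b(j)=t$. If $t$ is a multiple of $\Lambda$, we also do so for each unlabeled job whose successors in $H$ were all labeled in earlier steps. Then $e$ is strictly increasing along $H$. Also $e(j)\ge b(j)$, with equality unless $e(j)$ is a multiple of $\Lambda$. Define
\[
d(x)=\min\{e(y):x\preceq y\}.
\]
The map $d$ is nondecreasing along $\prec$. Since $r(x)\le r(y)\le e(y)$ for $x\preceq y$, we have $r\le d\le T'$.

For an interval $I$, let $J(I)=\{x:[r(x),d(x)]\subseteq I\}$. Suppose that $x\in J(I)$ is not hidden in $I$, and let $d(x)=e(y)$ with $x\preceq y$. Then $r(x)\le r(y)\le d(x)$, so $r(y)\in I$. Hence $y=x$ or $H$ has a path from $x$ to $y$, and so $e(x)\le e(y)$. Therefore
\begin{equation}\label{eq:visible}
d(x)=e(x)\quad\text{and}\quad[a(x),b(x)]\subseteq I\qquad\text{for all }x\in J(I)\text{ not hidden in }I.
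\end{equation}

Call a time $t\ge1$ \emph{bad} if one of the following holds, and \emph{good} otherwise:
\begin{itemize}
\item $t\in Z$, or $t\le T'$ is a multiple of $\Lambda$;
\item more than $K$ jobs have $r(j)\in(t,t+\Lambda]$;
\item more than $K$ jobs have $e(j)\in(t-\Lambda,t]$.
\end{itemize}
There are at most $n/\Lambda+3n/\Lambda+2\Lambda n/K\le5n/\Lambda$ bad times. Let $T''$ be the first good time that is at least $T'$, so $T''\le T+6n/\Lambda\le N$. Cut $[1,T'']$ after each good time. In each resulting \emph{segment}, the last time is the only good one.

Let $I=[t_1,t_2]$ be a union of consecutive segments, and let $\beta$ be its number of bad times. Note that $I\not\subseteq Z$.

\medskip\noindent\emph{The load in $I$.}
We show that $J(I)=\{r\ge t_1\}\cap\{d\le t_2\}$ is simple. If $t_1=1$, the first set is $V$. Otherwise, since $r$ is a grading, it consists of the jobs with $r$-value in $[t_1,t_1+\Lambda)$ and their successors. There are at most $K$ of the former, because $t_1-1$ is good.

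If $t_2\ge T'$, the second set is $V$. Otherwise let $B=\{y:e(y)\in(t_2-\Lambda,t_2]\}$, so $|B|\le K$. A job $y$ with $e(y)\le t_2-\Lambda$ was not labeled at the multiple of $\Lambda$ in $(e(y),e(y)+\Lambda]$. So it has a successor in $H$ with $e$-value at most $t_2$. Repeating this step leads to a job of $B$. Thus the second set consists of $B$ and its predecessors.

By Lemma~\ref{lem:cover}(i), \eqref{eq:visible} and (P1), the set $J(I)$ contains at most $(m+\gamma)|I|\pi_{|I|}$ jobs of $U_{|I|}$. Now (E5) gives
\begin{equation}\label{eq:hall}
|J(I)|\le(m+\delta)|I|.
\end{equation}

\noindent\emph{Chains in $I$.}
Consider a chain in $J(I)$ whose intervals $[r(x),d(x)]$ all meet one segment. Remove its hidden jobs, of which there are at most $\gamma|I|$. The rest is an $H$-chain, on which $r$ and $d=e$ are strictly increasing. Remove the at most $2\beta$ jobs for which $r(x)$ or $d(x)$ is bad. Each remaining job has $[r(x),d(x)]=[a(x),b(x)]$. Since $d(x)$ is good, this window contains the last time of the segment. By (P2) at most $1+\gamma|I|$ jobs remain. So the length of the chain is at most
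\begin{equation}\label{eq:chain}
1+2\gamma|I|+2\beta=1+\delta\,(|I|+2\beta/\delta).
\end{equation}

\noindent\emph{The windows.}
Insert $2/\delta$ new slots into each segment for each of its bad times. Let the window of $x$ be the union of the enlarged segments that $[r(x),d(x)]$ meets. Both endpoints are nondecreasing along $\prec$. It suffices to check (W1) and (W2) for unions of segments, and there they follow from \eqref{eq:hall} and \eqref{eq:chain}. The total length is at most $T+6n/\Lambda+10n/(\delta\Lambda)\le T+n/(mq)$. Lemma~\ref{lem:windows} completes the proof.
\end{proof}

By (E4), the choice $a=b=\sigma$ is a plan of length $\OPT$. Exhaustive search would therefore find a short plan within our space bound. The next lemma gives a faster method.

\begin{lemma}\label{lem:search}
From the sketch one can compute a number $T\le\OPT+n/(mq)$ such that a plan of length $T$ exists. This takes $2^{\Lambda^{O(1)}\log^3n}$ time within the space bound of Lemma~\ref{lem:space}.
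\end{lemma}

\begin{proof}
We replace (P1) and (P2) by tests on a grid, show that windows with short descriptions pass the tests, and search for such windows.

\medskip\noindent\emph{The tests.}
Put $\omega=16m/\gamma$. A \emph{test} is a triple $t_1\le t\le t_2$ in $[0,2N]$ of multiples of a power of two $\lambda\le N$, with $t_2-t_1\le(\omega+2)\lambda$. Write $I'=[t_1,t_2]$. Windows pass the test if:
\begin{enumerate}
\item[(T1)] for each $L\le N$ with $|I'|\le(1+\frac\gamma{2m})L$, at most $(m+\gamma)L\pi_L$ jobs of $U_L$ have their windows in $I'$;
\item[(T2)] an $H$-chain whose windows lie in $I'$ and contain $t$ has at most $1+\gamma|I'|/16$ jobs.
\end{enumerate}
We show by induction on $|I|$ that passing all tests implies (P1) and (P2) for $I$. If $|I|\le\omega$, take $\lambda=1$ and $I'=I$. Otherwise let $\lambda$ be the least power of two with $|I|\le\omega\lambda$, so $\lambda<2|I|/\omega$. Round the ends of $I$ outward to multiples of $\lambda$ to obtain $I'$. Then $|I'|\le(1+\frac\gamma{4m})|I|$, and (T1) with $L=|I|$ gives (P1).

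For (P2), let $t^-$ and $t^+$ be the multiples of $\lambda$ obtained by rounding the common point down and up. Each window of the chain contains $t^-$, contains $t^+$, or lies strictly between them. By (T2), there are at most $1+\gamma|I|/8$ windows of each of the first two kinds. By induction the same bound holds for the third kind, because $\lambda\le|I|/8$. The total is at most $3+3\gamma|I|/8\le1+\gamma|I|$, since $\gamma|I|>16$.

\medskip\noindent\emph{Windows with short descriptions.}
For $t=1,\dots,\OPT$, consider the set of jobs without a label $a_0$. If it has more than $\Lambda$ $H$-minimal jobs, \emph{mark} slot $t$ and put $a_0(j)=t$ for all these minimal jobs. Otherwise put $a_0(j)=t$ for its jobs with $\sigma(j)=t$. By induction, the unlabeled jobs with $\sigma(j)=t$ are $H$-minimal, so they are labeled in both cases. Thus $a_0$ is strictly increasing along $H$, and $a_0(j)\le\sigma(j)$ with equality unless $a_0(j)$ is marked. Define $b_0\ge\sigma$ symmetrically, going backward and using $H$-maximal jobs. At most $2n/\Lambda$ slots are marked in all.

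Expand every marked slot into $32/\gamma$ slots, and let $[a(j),b(j)]$ be the expansion of $[a_0(j),b_0(j)]$. The length is at most $\OPT+64n/(\gamma\Lambda)=\OPT+n/(mq)$. Condition (T1) follows from (E4). For (T2), let the common point come from the old slot $t$. At most one job of the chain has $\sigma(j)=t$. The jobs with $\sigma(j)>t$ have $a_0(j)<\sigma(j)$. Their $a_0$-values are therefore distinct marked slots whose expansions lie in $I'$, so there are at most $\gamma|I'|/32$ such jobs. The jobs with $\sigma(j)<t$ are counted in the same way. Hence these windows pass all tests.

Each set $\{a>t\}$ has a description of the following form, obtained by going back to the last step at which the second labeling rule was used. Start either with $V$, or with the jobs reachable in $H$ from a set $A$ of at most $\Lambda$ jobs, including $A$ and then excluding a specified subset of $A$. Then delete all $H$-minimal jobs a specified number of times, at most $n$. The sets $\{b\le t\}$ have symmetric descriptions. A description has $O(\Lambda\log n)$ bits and is decoded in polynomial time.

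\medskip\noindent\emph{The search.}
Fix $T\le2n$. A nondeterministic procedure goes through $t=0,\dots,2N$ and guesses a \emph{state}, consisting of descriptions of the four sets $\{a\ge t\}$, $\{a>t\}$, $\{b<t\}$ and $\{b\le t\}$. It checks the following:
\begin{itemize}
\item the sets are properly nested, agree with the previous state, and place all values in $[1,T]$;
\item $\{a>t\}\cap\{b\le t\}=\emptyset$;
\item each arc of $H$ with tail in $\{a\ge t\}$ has its head in $\{a>t\}$, and each arc with head in $\{b\le t\}$ has its tail in $\{b<t\}$.
\end{itemize}
For each $\lambda$ it remembers the states at the last $\omega+3$ multiples of $\lambda$. These determine the sets of jobs in every test that ends at the current time, so it can check (T1) and (T2) by counting and by a longest-path computation.

An accepting run defines a plan, and the windows constructed above give an accepting run. A configuration has $\Lambda^{O(1)}\log^2n$ bits, and a run has $2N+1$ transitions. Each transition is checked from the sketch in polynomial time and within the space bound. Savitch's recursion \cite{Savitch}, which tries every middle configuration, has depth $O(\log N)$ and decides acceptance within the stated bounds. We return the least accepted $T$.
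\end{proof}

\subsection{Streaming Approximation Schemes for Unit and Preemptive Jobs}\label{sec:schemes}

The complete algorithm runs BuildSketch, computes $T$ by Lemma~\ref{lem:search}, and returns
\[
\hat A=\left(1+\frac1q\right)\left(T+\frac n{mq}\right).
\]
If it exceeds the space bound or finds no plan, it stops and returns $n$.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$, and let the arcs of any precedence graph on $n$ unit jobs arrive in topological order. In one pass, the algorithm computes a $(1+\epsilon)$-estimate of the optimal makespan on $m$ machines with probability at least $1-1/n$. It uses $n(\Lambda\log n)^{O(\Lambda^4)}$ bits, where $\Lambda=O(m/\epsilon^3)$. For fixed $m$ and $\epsilon$, the space is $n(\log n)^{O(1)}$, the time per arc is polynomial, and the time after the pass is $2^{O(\log^3n)}$.
\end{theorem}

\begin{proof}
The probability and the resource bounds follow from Lemmas~\ref{lem:events}, \ref{lem:space} and~\ref{lem:search}. Lemma~\ref{lem:sound} gives $\hat A\ge\OPT$. Since $\OPT\ge n/m$, Lemma~\ref{lem:search} gives
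\[
\hat A\le\left(1+\tfrac1q\right)\left(1+\tfrac2q\right)\OPT\le\left(1+\tfrac5q\right)\OPT\le(1+\epsilon)\OPT.\qedhere
\]
\end{proof}

Because the depth is unrestricted, we may replace a long preemptive job by a chain.

\begin{theorem}\label{thm:pmtn}
Fix $m$ and $\epsilon$. Suppose that the stream lists the jobs with arbitrary positive integer processing times, followed by the arcs in topological order. Then a $(1+\epsilon)$-estimate for $P_m\mid prec,pmtn\mid C_{\max}$ can be computed in one pass with probability at least $1-1/n$. Apart from storing and rounding the processing times, this takes $n(\log n)^{O(1)}$ bits, polynomial time per arc, and $2^{O(\log^3n)}$ time after the pass.
\end{theorem}

\begin{proof}
Let $\Delta=\epsilon\sum_jp_j/(2mn)$. Replace job $j$ by a chain of $\lceil p_j/\Delta\rceil$ unit jobs, and each arc by an arc from the end of one chain to the start of the other. There are at most $n+2mn/\epsilon$ unit jobs. Generate the internal arcs of a chain just before the first arc leaving it, or at the end of the stream. The new stream is in topological order. Let $C'$ be its optimal makespan, and let $\OPT$ now denote the preemptive optimum. Scaling a unit schedule shows that $\OPT\le\Delta C'$.

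Conversely, cut an optimal preemptive schedule at its completion times into at most $n$ pieces, of lengths $L_i$. The jobs processed in one piece are pairwise incomparable. Let $x_{ji}\Delta$ be the amount of job $j$ processed in piece $i$. By the integrality of network flows, the matrix $(x_{ji})$ can be rounded so that every entry, row sum and column sum becomes its floor or its ceiling. Column $i$ then has entries at most $\lceil L_i/\Delta\rceil$ and sum at most $m\lceil L_i/\Delta\rceil$. McNaughton's wrap-around rule \cite{McN} runs these units in $\lceil L_i/\Delta\rceil$ slots, with at most one unit of each job per slot. Each job lacks at most one unit, which we run in a new slot after the piece in which the job completes. Hence
\[
\Delta C'\le\OPT+2n\Delta\le(1+\epsilon)\OPT.
\]
Theorem~\ref{thm:main} now gives a $(1+\epsilon)^2$-estimate, and it remains to replace $\epsilon$ by $\epsilon/3$.
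\end{proof}

\section{Randomized Algorithm with a Sublinear Number of Queries}\label{sec:query}

Suppose now that the precedence relation is available as an $n\times n$ matrix. The sketch can be built from a small fraction of its entries.

\begin{theorem}\label{thm:query}
Fix $m$ and $\epsilon$. Given a topological order of $n$ unit jobs, a $(1+\epsilon)$-estimate for $P_m\mid prec,p_j=1\mid C_{\max}$ can be computed with probability at least $1-1/n$ from $n(\log n)^{O(1)}$ queries of the form ``is $u\prec v$?''. The running time is quasi-polynomial.
\end{theorem}

\begin{proof}
Consider BuildSketch on the transitive closure, with the jobs taken in the given order. For each job $v$, perform step 2(b) for all arcs entering $v$, call Compress$(v,\text{root})$ once, and close $v$. The analysis of Section~\ref{sec:stream} applies to this order of operations. It uses only that added arcs are followed by a compression, and that a job is closed after its entering arcs and before its leaving arcs.

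We can simulate this run without reading the arcs. In a call Compress$(v,X)$ we have $D=\{z\in Q_X:z\prec v\}$, and $S_X(v)$ consists of the predecessors of $v$ that $X$ tracks. These two sets determine the record of $v$ and the children that pass. By Dilworth's theorem \cite{Dilworth}, $Q_X$ is a union of at most $k$ $H_X$-chains. The set $D$ meets each of them in an initial part, so binary search finds it with $O(k\log n)$ queries. By (E3), another $O(\Psi s\log n)$ queries find $S_X(v)$. By (E2) there are $(\log n)^{O(1)}$ calls per job. Stage 2 makes no queries.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For unit or preemptive jobs on a fixed number of machines, one pass over arcs in topological order determines the optimal makespan within $1+\epsilon$ in near-linear space, whatever the precedence graph. This is possible although the same space does not suffice to find the exact value on three machines or a nearly optimal schedule on two.

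Several questions remain open. The exponent of $\log n$ in our bound is $O(m^4/\epsilon^{12})$, so the algorithm is not practical, and we do not know whether the exponent can be an absolute constant. We also do not know whether the final computation can run in polynomial time within the same space. Finally, our results do not cover nonpreemptive jobs of different lengths, which \cite{FHZ} handles under a bound on the depth and on the ratio of the lengths.

\begin{thebibliography}{99}
\bibitem{ABC} A. Azarmehr, S. Behnezhad, L. Chung, A. Ghafari, J. Lange and R. Rubinfeld. Streaming algorithms for monotonicity testing. arXiv:2608.07073, 2026.
\bibitem{BF} M. A. Bender and M. Farach-Colton. The level ancestor problem simplified. \emph{Theoretical Computer Science} 321:5--12, 2004.
\bibitem{BMSW} V. Bonifaci, A. Marchetti-Spaccamela, S. Stiller and A. Wiese. Feasibility analysis in the sporadic DAG task model. In \emph{ECRTS}, 2013.
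\bibitem{CG} E. G. Coffman and R. L. Graham. Optimal scheduling for two-processor systems. \emph{Acta Informatica} 1:200--213, 1972.
\bibitem{Cohen} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences} 55:441--453, 1997.
\bibitem{DasW} S. Das and A. Wiese. A simpler QPTAS for scheduling jobs with precedence constraints. In \emph{ESA}, 2022.
\bibitem{Dilworth} R. P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics} 51:161--166, 1950.
\bibitem{DW} D. Dolev and M. K. Warmuth. Scheduling precedence graphs of bounded height. \emph{Journal of Algorithms} 5:48--59, 1984.
\bibitem{FKMSZ} J. Feigenbaum, S. Kannan, A. McGregor, S. Suri and J. Zhang. On graph problems in a semi-streaming model. \emph{Theoretical Computer Science} 348:207--216, 2005.
\bibitem{FHZ} B. Fu, Y. Huo and H. Zhao. Sublinear approximation schemes for scheduling precedence graphs of bounded depth. arXiv:2302.00133, 2023.
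\bibitem{FHZ2} B. Fu, Y. Huo and H. Zhao. Minimizing makespan in sublinear time via weighted random sampling. arXiv:2602.04059, 2026.
\bibitem{Garg} S. Garg. Quasi-PTAS for scheduling with precedences using LP hierarchies. In \emph{ICALP}, 2018.
\bibitem{GJ} P. Ghosh and A. Janfaza. Square-root pass semi-streaming algorithms for digraph problems. arXiv:2611.03594, 2026.
\bibitem{Graham} R. L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal} 45:1563--1581, 1966.
\bibitem{Jansen} K. Jansen. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392, 2026.
\bibitem{KNR} I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. \emph{Computational Complexity} 8:21--49, 1999.
\bibitem{LR} E. Levey and T. Rothvoss. A $(1+\epsilon)$-approximation for makespan scheduling with precedence constraints using LP hierarchies. In \emph{STOC}, 2016.
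\bibitem{Li} S. Li. Towards PTAS for precedence constrained scheduling via combinatorial algorithms. In \emph{SODA}, 2021.
\bibitem{LPSVW} Q. C. Liu, M. Purohit, Z. Svitkina, E. Vee and J. R. Wang. Scheduling with communication delay in near-linear time. arXiv:2108.02770, 2021.
\bibitem{McN} R. McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science} 6:1--12, 1959.
\bibitem{MG} J. Misra and D. Gries. Finding repeated elements. \emph{Science of Computer Programming} 2:143--152, 1982.
\bibitem{OpenAI} OpenAI. A polynomial-time algorithm for three-machine unit-job scheduling. Preprint, github.com/openai/math, 2026.
\bibitem{Savitch} W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4:177--192, 1970.
\end{thebibliography}

\end{document}
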